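\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbf R}
\newcommand{\head}[1]{\par\vspace{4mm}\noindent{\bf #1}\ }
\newcommand{\pf}{\par\vspace{2mm}\noindent Proof: }
\newcommand{\done}{\hfill$\Box$\par}

\begin{document}

\title{Limits of Kharitonov-Like Tests for the $L_p$ Gain\\ of Interval Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a strictly proper interval plant of order $n$ that is robustly stable under unity feedback. The worst-case $L_2$ gain of its sensitivity function is known to be attained at one of twelve Kharitonov vertices. We show that the largest factor by which these vertices can underestimate the worst-case $L_p$ gain has exact order $n^{|1/2-1/p|}$ for $1<p<\infty$, and exact order $n$ for $p=1,\infty$. For $1<p<\infty$, no finite set of prescribed points of the coefficient box improves this order, however large the set is, and neither do the edges: every prescribed testing set of dimension $d$ loses a factor of at least $c_p(n/(d+1))^{|1/2-1/p|}$. For $p=1,\infty$, the linear loss applies to every vertex test and needs only one uncertain coefficient. For general prescribed testing sets at these two exponents, we prove a loss of a small positive power of $n/(d+1)$.

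Keywords: Interval Plants, Robust Performance, Kharitonov's Theorem, Testing Sets, Sensitivity Functions, Peak-to-Peak Gain, Fourier Multipliers.
\end{abstract}

\section{Introduction}

Kharitonov's theorem \cite{Khar} and the edge theorem \cite{Bart} decide the stability of an uncertain polynomial on a small set of parameter values that is prescribed in advance. Some performance questions admit a similar reduction. Hollot and Tempo \cite{Holl} obtained vertex results for the Nyquist envelope of an interval plant. Wang \cite{Wang} extended vertex and edge tests to homogeneous forms in two uncertain polynomials, and proved that twelve of the sixteen Kharitonov plants give the worst-case $H_\infty$ norm of the sensitivity function, whatever the order.

The $H_\infty$ norm is the gain for signals measured by their energy. Specifications on amplitudes lead to the $L_p$ gains with $p>2$, and above all to the peak-to-peak gain $p=\infty$. Bartlett, Tesi and Vicino \cite{BTV} showed by counterexample that vertices and segments do not suffice for step response analysis. A failure of exactness, however, leaves open whether a test is correct up to a constant factor, and whether more test points would repair it. We know of no earlier answer to either question for the $L_p$ gain.

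In this paper, we answer both questions in the negative for every $p\ne2$. Section 2 finds the order of the loss of the twelve-vertex test for $1<p<\infty$, and shows that no prescribed testing set of bounded dimension has a smaller order. Section 3 treats $p=1,\infty$. There the loss of the twelve vertices is linear in the order, and the other vertices do not help. For tests that use points other than vertices, we obtain a polynomial lower bound that we do not claim to be sharp. The upper bounds are short deductions from Wang's theorem and classical inequalities. The contribution lies in the three constructions that give the lower bounds.

\section{Main Results}

Let $G$ be a stable proper real transfer function, and let $K$ be the impulse response of $G-G(\infty)$. The $L_p$ gain $\gamma_p(G)$ is the norm of $u\mapsto G(\infty)u+K*u$ on $L_p(\R)$. It is the same for real and complex signals, and the same on $L_p(0,\infty)$. With $1/p+1/p'=1$, we have the standard relations
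\begin{equation}\label{basic}
\|G\|_\infty=\gamma_2(G)\le\gamma_p(G)=\gamma_{p'}(G)\le\gamma_\infty(G)=|G(\infty)|+\|K\|_1 .
\end{equation}
All gains are continuous in the coefficients of $G$, as long as the denominator stays Hurwitz and keeps its degree. Throughout, $j=\sqrt{-1}$,
\[
\alpha=\left|\tfrac12-\tfrac1p\right|,
\]
and $\sigma\in\{0,1\}$ is the remainder of $n$ modulo 2. Positive constants $c_p,C_p$ depend only on $p$.

Let $Q=[-1,1]^{2n+1}$. An \emph{interval plant of order $n$} is a family $g(s,q)/f(s,q)$, $q\in Q$, where
\[
f(s,q)=\sum_{i=0}^n(f_i+\hat f_iq_i)s^i,\qquad
g(s,q)=\sum_{i=0}^{n-1}(g_i+\hat g_iq_{n+1+i})s^i .
\]
The centers $f_i,g_i$ are real, the radii $\hat f_i,\hat g_i$ are nonnegative, and $|f_n|>\hat f_n$. We call the plant \emph{admissible} if $f+g$ is Hurwitz for every $q\in Q$. Its sensitivity function is $S_q=f/(f+g)$. Since $S_q(\infty)=1$, all gains of $S_q$ are at least 1.

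A \emph{testing set of dimension at most $d$} is a nonempty set $\T\subset Q$ that is a finite union of Lipschitz images of $[0,1]^d$. Examples are all finite sets ($d=0$), the union of all edges ($d=1$), and the union of all $d$-dimensional faces. The set may depend on $n$ and $p$, but not on the plant. Its \emph{loss} is
\[
R_p(\T)=\sup\ \frac{\max_{q\in Q}\gamma_p(S_q)}{\max_{q\in\T}\gamma_p(S_q)}\ \ge 1,
\]
where the supremum is over admissible plants of order $n$. By continuity, the supremum does not change if all radii are required to be positive.

\head{Lemma 1} (Wang \cite[Theorem 5]{Wang})

There is a set $V_{12}$ of twelve Kharitonov vertices of $Q$ with $R_2(V_{12})=1$.

\vspace{3mm}
For $E\subset\R$, let $\Pi_E$ be the operator that multiplies the Fourier transform by the indicator function of $E$. We use four classical inequalities.

\head{Lemma 2}

(a) \cite{BD,GCP} A stable proper $G$ of degree at most $n$ satisfies $\gamma_\infty(G)\le(2n+1)\|G\|_\infty$.

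(b) \cite{RdF} For disjoint intervals $I_k$ and $2\le p<\infty$,
$\|(\sum_k|\Pi_{I_k}u|^2)^{1/2}\|_p\le C_p\|u\|_p$.

(c) \cite{BCP} The Hilbert transform, acting componentwise on $\ell_2$-valued functions, is of weak type $(1,1)$.

(d) (Rudin--Shapiro \cite{Rud1}) There are signs $a_k=\pm1$ such that $|\sum_{k=1}^Na_ke^{jkt}|\le5\sqrt N$ for all $N$ and all real $t$.

\head{Theorem 1}

$R_p(V_{12})\le C_pn^\alpha$ for $1<p<\infty$, and $R_p(V_{12})\le2n+1$ for $p=1,\infty$.

\pf By Lemma 1 and (\ref{basic}), $\|S_q\|_\infty\le\max_{v\in V_{12}}\gamma_p(S_v)$ for all $q\in Q$. Lemma 2(a) now settles $p=1,\infty$. By duality, it remains to prove $\gamma_p(S)\le C_pn^\alpha\|S\|_\infty$ for $1<p<2$ and $S=S_q$. We decompose $S$ into indicator functions, in the manner of \cite{CRS}.

Let $E$ be a union of $N$ disjoint intervals $I_k$, and put $\mathcal Su=(\sum_k|\Pi_{I_k}u|^2)^{1/2}$. Then $\|\mathcal Su\|_2\le\|u\|_2$. If $\mathcal H$ denotes the Hilbert transform, then
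\[
2|\Pi_{(a,b)}u|\le|\mathcal H(e^{-jat}u)|+|\mathcal H(e^{-jbt}u)|,
\]
where a term with an infinite endpoint is read as $|u|$. A vector of $N$ modulated copies of $u$ has pointwise length $\sqrt N|u|$. So, by Lemma 2(c), $\mathcal S$ is of weak type $(1,1)$ with constant $O(\sqrt N)$. Marcinkiewicz interpolation gives $\|\mathcal Su\|_p\le C_pN^\alpha\|u\|_p$. By Lemma 2(b),
\[
|\langle\Pi_Eu,v\rangle|=\Big|\sum_k\langle\Pi_{I_k}u,\Pi_{I_k}v\rangle\Big|
\le\|\mathcal Su\|_p\|\mathcal Sv\|_{p'}\le C_pN^\alpha\|u\|_p\|v\|_{p'} .
\]

Now let $F(\omega)$ be the real or imaginary part of $S(j\omega)$, and let $M=\|S\|_\infty$. Since $F$ is rational of degree at most $2n$, each set $\{F>t\}$ is a union of at most $2n+1$ intervals. Integrating the last bound in the identity $F=-M+\int_{-M}^M1_{\{F>t\}}\,dt$ gives the claim. \done

\vspace{3mm}
The lower bounds use lightly damped closed loops. The next lemma describes their impulse responses.

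\head{Lemma 3}

Let $(r,h,b)$ range over a compact set of triples of real polynomials, where $r$ is monic of fixed degree and $h,b$ have smaller degree. Suppose that every root $\xi$ of $r$ is simple and lies on the imaginary axis. Put
\[
\mu(\xi)=h(\xi)/r'(\xi),\qquad \nu(\xi)=b(\xi)/r'(\xi),
\]
and suppose $\Re\mu(\xi)>0$. Then, uniformly as $\varepsilon\downarrow0$, the polynomial $r+\varepsilon h$ is Hurwitz, and the impulse response of $\varepsilon b/(r+\varepsilon h)$ is within $O(\varepsilon)$ in $L_1(0,\infty)$ of
\[
\varepsilon\sum_\xi\nu(\xi)\,e^{(\xi-\varepsilon\mu(\xi))t}.
\]

\pf By the implicit function theorem, the root near $\xi$ is $\xi-\varepsilon\mu(\xi)+O(\varepsilon^2)$. The residue there is $\varepsilon\nu(\xi)+O(\varepsilon^2)$. If $\Re z,\Re z'\le-c\varepsilon$, then $\|e^{zt}\|_1\le1/(c\varepsilon)$ and $\|e^{zt}-e^{z't}\|_1\le|z-z'|/(c\varepsilon)^2$. Hence each partial fraction contributes an error $O(\varepsilon)$. \done

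\vspace{3mm}
The gain of such a sum of resonances depends on the integer relations among its frequencies. Part (b) below adapts the classical argument for $\Lambda(2\kappa)$ sets \cite{Rud2}.

\head{Lemma 4}

Let $\psi$ be a probability density on $\R$ whose Fourier transform vanishes outside $(-\eta,\eta)$. Let $\omega_1,\dots,\omega_N$ be real numbers at mutual distance at least $2\eta$, let $|a_k|\le1$, and put $K(t)=\psi(t)\sum_ka_ke^{j\omega_kt}$.

(a) For $p\ge2$, $\|K*u\|_p\le N^\alpha\|u\|_p$.

(b) Let $\kappa$ be a positive integer. Suppose $|m\cdot\omega|\ge2\kappa\eta$ for every nonzero integer vector $m$ with $\sum|m_k|\le2\kappa$. Then $\|K*u\|_p\le\sqrt\kappa\,\|u\|_p$ for $2\le p\le2\kappa$.

\pf The terms of $K$ have disjoint spectra, so the $L_2$ gain is at most 1. The functions $e^{j\omega_kt}$ are orthonormal in $L_2(\psi\,dt)$, so $\|K\|_1\le\sqrt N$ by the Cauchy--Schwarz inequality. The Riesz--Thorin theorem gives (a).

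For (b), take $u\in L_2\cap L_\infty$ and put $u_k=a_k(\psi e^{j\omega_kt})*u$. Bessel's inequality in $L_2(\psi\,dt)$ gives $\sum_k|u_k|^2\le\psi*|u|^2$ pointwise. Expand
\[
(K*u)^\kappa=\sum_{m\ge0,\ \sum m_k=\kappa}\frac{\kappa!}{m_1!\cdots m_N!}\prod_ku_k^{m_k}.
\]
The term with index $m$ has its spectrum within $\kappa\eta$ of $m\cdot\omega$. By the hypothesis, these terms are orthogonal in $L_2$. Each multinomial coefficient is at most $\kappa!$, so
\[
\|K*u\|_{2\kappa}^{2\kappa}\le\kappa!\int\Big(\sum_k|u_k|^2\Big)^\kappa
\le\kappa!\,\big\|\psi*|u|^2\big\|_\kappa^\kappa\le\kappa^\kappa\|u\|_{2\kappa}^{2\kappa}.
\]
Interpolation with $p=2$ gives (b). \done

\head{Theorem 2}

Let $1<p<\infty$, $\kappa=\lceil\max(p,p')/2\rceil$ and $N=\lfloor n/2\rfloor$. Let $\T$ be a testing set of dimension at most $d$. If $d<N$, there is an admissible plant of order $n$ with
\[
\max_{q\in\T}\gamma_p(S_q)\le2+2\sqrt\kappa+2(d+1)^\alpha,\qquad
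\max_{q\in Q}\gamma_p(S_q)\ge\frac{N^\alpha}{26}.
\]
Consequently, for all $n$ and $d$,
\[
R_p(\T)\ge c_p\Big(\frac n{d+1}\Big)^\alpha .
\]

\pf If $d\ge N$, then $n/(d+1)\le2$, and the last assertion follows from $R_p\ge1$. So let $d<N$. By duality, assume $p\ge2$.

\emph{Step 1: the plant.} For $x\in\R^N$ put
\[
r_x(s)=s^\sigma\Big(s^{2N}+\sum_{l=0}^{N-1}x_ls^{2l}\Big).
\]
Define $x^0$ by $r_{x^0}=s^\sigma\prod_{k=1}^N(s^2+k^2)$. Near $x^0$ we have $r_x=s^\sigma\prod_k(s^2+\omega_k(x)^2)$, where $\omega(x)$ is smooth and $\omega_k(x^0)=k$. Conversely, $x$ is a polynomial function of $\omega$. With the signs of Lemma 2(d), put
\[
h=r_{x^0}',\qquad b=r_{x^0}\sum_{k=1}^N\frac{2a_ks}{s^2+k^2}.
\]
For the triple $(r_{x^0},h,b)$ we have $\mu=1$ at every root and $\nu(\pm jk)=a_k$. If $\sigma=1$, then $\nu(0)=0$ for every $x$.

Choose $\rho>0$ so small that, on the cube $X=\{\|x-x^0\|_\infty\le2\rho\}$, the triples $(r_x,h,b)$ satisfy the hypotheses of Lemma 3, $|\omega_k(x)-k|\le1/4$, and
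\[
\sum_{k=1}^N\ \sum_{\xi=\pm j\omega_k(x)}\int_0^\infty\big|\nu(\xi)e^{-\mu(\xi)\tau}-a_ke^{-\tau}\big|\,d\tau\le\tfrac13 .
\]
Choose a probability density $\psi$ with compactly supported Fourier transform, within $1/(6N)$ of $e^{-t}1_{t\ge0}$ in $L_1$. Convolution with a Fej\'er kernel provides one. By Lemma 3, for small $\varepsilon$ and all $x\in X$, the impulse response of $\varepsilon b/(r_x+\varepsilon h)$ is within 1 in $L_1$ of
\[
K_x(t)=\varepsilon\psi(\varepsilon t)\sum_{k=1}^Na_k\big(e^{j\omega_k(x)t}+e^{-j\omega_k(x)t}\big).
\]

Let $q'\in[-1,1]^N$ collect the coordinates $q_{\sigma+2l}$, $0\le l<N$, and let $\T'$ be the corresponding projection of $\T$. Our plant is
\[
g=\varepsilon b,\qquad f=r_{c+\rho q'}+\varepsilon(h-b).
\]
The center $c$ will be chosen with $\|c-x^0\|_\infty<\rho$, and $\varepsilon$ will be chosen last. The box $c+\rho[-1,1]^N$ contains $x^0$ and lies in $X$. Hence the plant is admissible for small $\varepsilon$.

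\emph{Step 2: the center.} Let $\mathcal M$ be the finite set of nonzero $m\in\mathbf Z^N$ with $\sum|m_k|\le2\kappa$. Let $Z$ be the set of $x\in X$ such that $m\cdot\omega(x)=0$ for $d+1$ linearly independent vectors $m\in\mathcal M$. It is covered by finitely many Lipschitz images of bounded subsets of $\R^{N-d-1}$. Therefore the difference set $Z-\rho\T'$ is covered by finitely many Lipschitz images of subsets of $\R^{N-1}$, and has measure zero. Choose $c$ outside it.

Let $x\in c+\rho\T'$. Then $x\notin Z$, so the vectors $m\in\mathcal M$ orthogonal to $\omega(x)$ span a space of dimension at most $d$. The projection onto some set $E$ of at most $d$ coordinates is injective on this space. Thus the continuous function
\[
\Delta(x)=\max_{|E|\le d}\ \min\{|m\cdot\omega(x)|:\ m\in\mathcal M,\ m_k=0\text{ for }k\in E\}
\]
is positive on the compact set $c+\rho\T'$. Let $\Delta_0>0$ be its minimum there.

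\emph{Step 3: the tested members.} The spectrum of $\varepsilon\psi(\varepsilon t)$ lies in $(-\eta,\eta)$ with $\eta=O(\varepsilon)$. Take $\varepsilon$ so small that also $2\kappa\eta\le\min(\Delta_0,1/2)$. Given $x$ with $\Delta(x)\ge\Delta_0$, take a maximizing set $E$. Split $K_x$ into four parts, according to the sign of the frequency and to whether $k\in E$. Lemma 4(a) applies to the two parts with $k\in E$, and Lemma 4(b) to the other two. Since $S=1-\varepsilon b/(r_x+\varepsilon h)$, we obtain
\[
\gamma_p(S)\le1+1+2(d+1)^\alpha+2\sqrt\kappa .
\]

\emph{Step 4: the member $x^0$.} Here $G=1-S$ satisfies $G(jk)=b(jk)/h(jk)=a_k$. So the periodic input $u=\sum_{k=1}^Na_ke^{jkt}$ has the steady-state output $D=\sum_{k=1}^Ne^{jkt}$. If $u$ is truncated to $L$ periods, the output differs from the truncation of $D$ by transients whose $L_p$ norm is bounded independently of $L$. Also $|u|\le5\sqrt N$, and $|D(t)|\ge N\cos1\ge N/2$ for $|t|\le2/N$. Letting $L\to\infty$ gives
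\[
\gamma_p(G)\ge\frac{(N/2)\,(2/(\pi N))^{1/p}}{5\sqrt N}\ge\frac{N^\alpha}{13}.
\]
Hence $\gamma_p(S)\ge\max(1,N^\alpha/13-1)\ge N^\alpha/26$. \done

\vspace{3mm}
\noindent Remark. Fix $1<p<\infty$ and $d$. By Theorems 1 and 2, the smallest loss of a testing set of dimension at most $d$ has order $n^\alpha$, and the twelve vertices attain this order. Adding all other vertices, all edges and an arbitrarily fine grid improves the loss by at most a factor depending on $p$.

\section{Some Extensions}

The constant obtained in Theorem 2 tends to zero as $p\to1$ or $p\to\infty$, so the endpoints need other constructions. Since $\gamma_1=\gamma_\infty$, we consider only $p=\infty$. We write $\langle\cdot\rangle$ for the mean over all angle variables, and use the following form of Weyl's equidistribution theorem.

\head{Lemma 5}

Let $F(\tau,\theta,x)$ be continuous for $\tau\ge0$, $\theta\in(\R/2\pi\mathbf Z)^l$ and $x$ in a compact set. Suppose $|F|\le Ce^{-c\tau}$ with $c>0$, and let $y\in\R^l$ have rationally independent components. Then, uniformly in $x$,
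\[
\int_0^\infty F(\tau,\lambda\tau y,x)\,d\tau\longrightarrow\int_0^\infty\langle F(\tau,\cdot,x)\rangle\,d\tau
\qquad(|\lambda|\to\infty).
\]

\pf Discard a tail in $\tau$. On the remaining compact set, approximate $F$ uniformly by a finite sum of terms $F_1(\tau)F_2(x)e^{jm\cdot\theta}$. The terms with $m\ne0$ vanish in the limit by the Riemann--Lebesgue lemma. \done

\subsection{Extension to the Peak-to-Peak Gain}

Modes on widely separated time scales can make $\gamma_\infty$ of order $n\|\cdot\|_\infty$; see \cite{BD}. We place such modes in the notches of a filter of bounded gain. They are cancelled at both ends of the uncertainty interval, but not at its midpoint.

\head{Theorem 3}

For every $n\ge48$, there is an admissible plant of order $n$ with exactly one uncertain coefficient, such that $\gamma_\infty(S)\le6$ at both ends of its interval and $\gamma_\infty(S)\ge n/96$ at the midpoint. Consequently, every nonempty set $\T$ of vertices of $Q$ satisfies
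\[
R_1(\T)=R_\infty(\T)\ge n/576 .
\]

\pf Put $N=\lfloor n/6\rfloor\ge8$ and $M=\lfloor n/2\rfloor-N\ge2N$, and let
\[
W=s^\sigma\prod_{k=1}^M(s^2+k^2),\qquad w=\prod_{k=1}^N(s^2+k^2).
\]
Then $\deg W+\deg w=n$.

\emph{Step 1: the notch filter.} Let $a_k=1$ for $k\le N$, and $a_k=\max(2-k/N,0)$ for $k>N$. Put
\[
b=W\sum_{k=1}^M\frac{2a_ks}{s^2+k^2},\qquad E=W+\varepsilon W',\qquad S_*=1-\frac{\varepsilon b}E .
\]
The de la Vall\'ee Poussin kernel $1+2\sum a_k\cos kt$ is twice one Fej\'er kernel minus another. Hence $\langle|2\sum a_k\cos kt|\rangle\le4$. By Lemmas 3 and 5, $\limsup_{\varepsilon\downarrow0}\gamma_\infty(S_*)\le5$. Fix $\varepsilon>0$ such that $E$ is Hurwitz and $\gamma_\infty(S_*)<6$.

Let $1\le k\le N$. Since $b(jk)=W'(jk)$, the polynomial $E-\varepsilon b$ vanishes at $\pm jk$. Thus $S_*=vw/E$, with $v$ real and monic. The polynomials $W''$ and $b'$ have parity opposite to that of $W'$, so $W''/W'$ and $b'/W'$ are purely imaginary at $jk$. Therefore
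\begin{equation}\label{re}
\Re\frac{E'(jk)}{E(jk)}=\frac1\varepsilon,\qquad \Re S_*'(jk)=\frac1\varepsilon .
\end{equation}
Parity also shows that
\[
\frac{(jk)^{1-\sigma}}{E(jk)w'(jk)}=j\chi_k
\]
with $\chi_k$ real. Evaluating the products gives
\begin{equation}\label{chi}
|\chi_k|=\frac{k^{3-2\sigma}}{\varepsilon\,(M+k)!\,(M-k)!\,(N+k)!\,(N-k)!}.
\end{equation}

\emph{Step 2: the closed-loop polynomial.} For small $\delta>0$ put
\[
\theta_k=\frac{2\delta^2\chi_k^2}\varepsilon,\qquad z_k=jk-\theta_k,\qquad
w_\delta=\prod_{k=1}^N(s-z_k)(s-\bar z_k),
\]
\[
D_\lambda=Ew_\delta+\lambda\delta s^{1-\sigma},\qquad-1\le\lambda\le1 .
\]
As $\delta\to0$, $\deg E$ roots of $D_\lambda$ tend to the roots of $E$. The others are simple roots $z_k(\lambda)=jk+O(\delta)$ and their conjugates. They satisfy
\[
z_k(\lambda)-z_k=-\frac{\lambda\delta}{G_{k,\delta}(z_k(\lambda))},\qquad
G_{k,\delta}(s)=\frac{E(s)w_\delta(s)}{s^{1-\sigma}(s-z_k)} .
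\]
Near $jk$ we have $G_{k,\delta}=G_{k,0}+O(\delta^2)$, and $1/G_{k,0}(jk)=j\chi_k$. Let $\Gamma_k$ be the logarithmic derivative of $G_{k,0}$ at $jk$. All factors other than $E$ have their roots on the imaginary axis, so (\ref{re}) gives $\Re\Gamma_k=1/\varepsilon$. Taylor expansion yields, uniformly in $\lambda$,
\begin{equation}\label{root}
z_k(\lambda)=z_k-j\lambda\delta\chi_k+\lambda^2\delta^2\chi_k^2\Gamma_k+O(\delta^3).
\end{equation}
Thus $\Re z_k(\lambda)=(\lambda^2-2)\delta^2\chi_k^2/\varepsilon+O(\delta^3)$. For small $\delta$, every $D_\lambda$ is therefore Hurwitz.

\emph{Step 3: the plant and its vertices.} Factor $D_{\pm1}=E_\pm w_\pm$ into real monic polynomials, where $w_\pm$ has the roots $z_k(\pm1)$ and their conjugates. Then $E_\pm\to E$ and $w_\pm\to w$ as $\delta\to0$. Define
\[
f=v\,w_+w_-,\qquad g=D_\lambda-f .
\]
Both $f$ and $D_\lambda$ are monic of degree $n$. So this is an admissible plant, in which only the coefficient of $s^{1-\sigma}$ in $g$ is uncertain. At $\lambda=\pm1$ the sensitivity function is $vw_\mp/E_\pm$. Its coefficients tend to those of $S_*$, so its gain is at most 6 for small $\delta$.

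\emph{Step 4: the midpoint.} At $\lambda=0$ we have $S=vw_+w_-/(Ew_\delta)$. By (\ref{root}),
\[
w_\pm(z_k)=\pm j\delta\chi_kw'(jk)(1+o(1)).
\]
Hence the residue of $S$ at $z_k$ is $\rho_k=\delta^2\chi_k^2S_*'(jk)(1+o(1))$. By (\ref{re}),
\[
|\rho_k|/\theta_k\ge\tfrac12-o(1).
\]
The impulse response of $S-1$ is
\[
K(t)=\sum_{k=1}^N2\Re(\rho_ke^{z_kt})+O(e^{-ct}).
\]
Here $c>0$ and the implied constant do not depend on $\delta$, as one sees by integrating $S(s)e^{st}$ over a fixed contour around the roots of $E$ in the open left half plane.

Let $I_k=(\ln2/\theta_k,\ 2\ln2/\theta_k)$, and integrate $K(t)e^{-jkt}$ over $I_k$. The term $\rho_ke^{z_kt}$ contributes $\rho_k/(4\theta_k)$. Every other exponential in the sum has a coefficient $O(\delta^2)$ and a frequency at distance at least 1 from $k$, so it contributes $O(\delta^2)$. The remainder contributes $o(1)$. Therefore
\[
\int_{I_k}|K|\ge\tfrac18-o(1).
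\]
For $N/2\le k<N$, formula (\ref{chi}) gives
\[
\Big|\frac{\chi_k}{\chi_{k+1}}\Big|\ge\Big(\frac k{k+1}\Big)^3\frac{N+k+1}{N-k}\ge3\Big(\frac45\Big)^3>\sqrt2 .
\]
So $\theta_k>2\theta_{k+1}$, and the intervals $I_k$ with $N/2\le k\le N$ are disjoint. There are at least $(N+1)/2>n/12$ of them. Hence $\gamma_\infty(S)\ge n/96$ for small $\delta$. \done

\subsection{Extension to Non-Vertex Tests of the Peak-to-Peak Gain}

The plant of Theorem 3 is exposed by testing its midpoint. To defeat an arbitrary testing set, we amplify a small effect by taking products. Put
\[
A(\theta,\varphi)=e^{j\theta}+e^{-j\theta}+je^{j\varphi},\qquad
a(\varphi)=\frac1{2\pi}\int_0^{2\pi}|A(\theta,\varphi)|\,d\theta .
\]
We have $|A|^2=1+4\cos^2\theta-4\cos\theta\sin\varphi$. Pair $\theta$ with $\theta+\pi$. Strict concavity of the square root then gives $a(\varphi)\le a(0)$, with equality only if $\sin\varphi=0$. Define
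\[
A_0=a(0)\ge1,\qquad A_1=\langle a\rangle,\qquad\vartheta=\frac{A_0}{A_1}>1,\qquad
\beta=\frac{\ln\vartheta}{\ln(3\vartheta)}>0 .
\]
Numerically $\beta$ is about $0.05$, but only its positivity is used.

\head{Theorem 4}

There is an absolute constant $c>0$ such that every testing set $\T$ of dimension at most $d$ satisfies
\[
R_1(\T)=R_\infty(\T)\ge c\Big(\frac n{d+1}\Big)^\beta .
\]

\pf Let $m$ be the largest integer with $8(d+1)(3\vartheta)^m\le n$. If $m<1$, the claim follows from $R_\infty\ge1$. Otherwise put $J=\lceil(d+1)\vartheta^m\rceil$, so that $4J3^m\le n$. We prove $R_\infty(\T)\ge\vartheta^m/24$. This suffices, because $\vartheta^{m+1}>(n/(8(d+1)))^\beta$.

\emph{Step 1: a model for the gain.} Let $q'\in[-1,1]^{d+1}$ collect the coordinates $q_{\sigma+2l}$, $0\le l\le d$. The corresponding projection $\T'$ of $\T$ is compact and has measure zero. Choose $q^*\in[-1,1]^{d+1}\setminus\T'$, and write $x=q'-q^*$.

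Fix rationally independent positive numbers $\Omega_1,\dots,\Omega_J,y_1,\dots,y_m$, and put
\[
P_x(z)=\sum_{l=0}^dx_lz^l,\qquad\ell_i(x)=P_x(-\Omega_i^2),\qquad\mu_i=2^{-i}.
\]
If $x\ne0$, at most $d$ of the numbers $\ell_i(x)$ vanish. By compactness, there is $\Delta_0>0$ such that, for each $q'\in\T'$, all but at most $d$ indices $i$ satisfy $|\ell_i(x)|\ge\Delta_0$.

The function $I(\lambda)=\int_0^\infty e^{-\tau}\prod_{l=1}^ma(\lambda y_l\tau)\,d\tau$ is at most $A_0^m$. By Lemma 5 it tends to $A_1^m$ as $|\lambda|\to\infty$. Fix $\Lambda>0$ such that $I(\lambda)\le2A_1^m$ for $|\lambda|\ge\Lambda\Delta_0$. With angle variables $\psi_1,\dots,\psi_J,\theta_1,\dots,\theta_m$, define
\[
F_x(\tau,\psi,\theta)=2\Re\sum_{i=1}^J\mu_ie^{-\mu_i\tau}e^{j(\psi_i+\Lambda\ell_i(x)\tau)}
\prod_{l=1}^mA\big(\theta_l,\Lambda\ell_i(x)y_l\tau\big)
\]
and $L(x)=\int_0^\infty\langle|F_x|\rangle\,d\tau$.

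For $q'\in\T'$, the triangle inequality gives
\begin{equation}\label{up}
L(x)+2\le2\sum_iI\Big(\frac{\Lambda\ell_i(x)}{\mu_i}\Big)+2\le2(d+1)A_0^m+4JA_1^m\le6JA_1^m .
\end{equation}
For $x=0$, extracting the Fourier coefficient of $e^{j\psi_i}$ gives $\langle|F_0|\rangle\ge\mu_ie^{-\mu_i\tau}A_0^m$ for every $i$. Integrate the $i$-th inequality over $(\ln2/\mu_i,\,2\ln2/\mu_i)$. These intervals are disjoint, so
\begin{equation}\label{low}
L(0)\ge JA_0^m/4 .
\end{equation}
It remains to find an admissible plant of order $n$ with
\begin{equation}\label{goal}
L(x)\le\gamma_\infty(S_q)\le L(x)+2\qquad\text{for all }q\in Q .
\end{equation}

\emph{Step 2: roots with prescribed velocities.} Let $\iota=(i,k)$ range over $\{1,\dots,J\}\times\{-1,0,1\}^m$, and let $z(k)$ be the number of zero entries of $k$. For a small rational $\eta>0$ put
\[
\omega_\iota=\Omega_i+\eta\,k\cdot y,\qquad v_k=1+\sum_{l:\,k_l=0}y_l .
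\]
The $\omega_\iota$ are positive and distinct. We control the speed of the root $j\omega_\iota$ under perturbation by placing a second root close to it. Choose a monic $r_1$ of degree $(n-\sigma)/2-2J3^m$, with simple negative roots different from all $-\omega_\iota^2$. Put
\[
B_\iota=2\omega_\iota r_1(-\omega_\iota^2)\prod_{\iota'\ne\iota}(\omega_{\iota'}^2-\omega_\iota^2)^2,
\]
\[
r(s)=s^\sigma r_1(s^2)\prod_\iota(s^2+\omega_\iota^2)\Big(s^2+\omega_\iota^2+\frac\zeta{B_\iota v_k}\Big).
\]
For small $\zeta>0$, $r$ has $n$ simple roots on the imaginary axis, and
\[
r'(j\omega_\iota)=(j\omega_\iota)^\sigma\,\frac{j\zeta}{v_k}\,(1+O(\zeta)).
\]
Let $U_x(s)=\zeta s^\sigma P_x(s^2)$. By parity, $U_x/r'$ has zero real part at every root of $r$. At $j\omega_\iota$ it equals $-jw_\iota(x)$, where
\[
w_\iota(x)=v_kP_x(-\omega_\iota^2)(1+O(\zeta)).
\]
Choose first $\eta$ and then $\zeta$ so small that, for $\|x\|_\infty\le2$,
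\begin{equation}\label{err}
2\Lambda\sum_\iota\frac{|w_\iota(x)-v_k\ell_i(x)|}{\mu_i}\le\frac12 .
\end{equation}

\emph{Step 3: the plant.} Define real polynomials $h,b$ of degree less than $n$ by interpolation at the roots of $r$. At $j\omega_\iota$, require $h/r'=\mu_i$ and $b/r'=\mu_ij^{z(k)}$. At $-j\omega_\iota$, require the conjugate values. At all other roots, require $h/r'=1$ and $b=0$. Put
\[
g=\varepsilon b,\qquad f=r+\varepsilon(h+\Lambda U_x-b),\qquad x=q'-q^* .
\]
This is an interval plant with $d+1$ uncertain coefficients. Apply Lemma 3 to the triples $(r,h+\Lambda U_x,b)$. For small $\varepsilon$ the plant is admissible, and the impulse response of $1-S_q$ is within $O(\varepsilon)$ in $L_1$ of
\[
2\varepsilon\,\Re\sum_\iota\mu_ij^{z(k)}\exp\big((j\omega_\iota-\varepsilon\mu_i+j\varepsilon\Lambda w_\iota(x))t\big).
\]
Replace each $w_\iota(x)$ by $v_k\ell_i(x)$. Since $|e^{j\varphi}-e^{j\varphi'}|\le|\varphi-\varphi'|$, the $L_1$ error is at most the left side of (\ref{err}). Expanding the product in the definition of $F_x$ shows that the resulting function is exactly
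\[
\varepsilon F_x(\varepsilon t,\ \Omega t,\ \eta yt).
\]
By Lemma 5, its $L_1$ norm tends to $L(x)$ as $\varepsilon\to0$, uniformly in $x$. So for small $\varepsilon$ the impulse response has $L_1$ norm within 1 of $L(x)$, and (\ref{basic}) gives (\ref{goal}). Finally, (\ref{up}), (\ref{low}) and (\ref{goal}) give $R_\infty(\T)\ge\vartheta^m/24$. \done

\section{Some Applications}

Theorems 2 and 4 show that the exponent $p=2$ in Wang's theorem cannot be changed, even if one accepts a constant factor and much larger testing sets.

\head{Corollary 1}

Let $1\le p\le\infty$ with $p\ne2$, and let $C\ge1$. There is $c>0$, depending only on $p$ and $C$, such that every testing set of dimension at most $d$ with $R_p(\T)\le C$ satisfies $d+1\ge cn$.

\pf Solve the inequality of Theorem 2 or Theorem 4 for $d+1$. \done

\vspace{3mm}
Random sampling of the coefficient box from a prescribed distribution meets the same obstruction as a finite test.

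\head{Corollary 2}

Let $1<p<\infty$ and $n\ge2$, and let $\kappa,N$ be as in Theorem 2. Fix a Borel probability distribution on $Q$ and a number $\delta>0$. There is an admissible plant of order $n$ whose worst-case gain is at least $N^\alpha/26$, while $\gamma_p(S_q)\le2+2\sqrt\kappa$ with probability at least $1-\delta$.

\pf Follow the proof of Theorem 2 with $d=0$. The set $Z$ has measure zero. By Fubini's theorem, for almost every center $c$ we have $c+\rho q'\notin Z$ with probability one. Fix such a center. Then $\Delta(c+\rho q')\ge\Delta_0$ with probability at least $1-\delta$, for some $\Delta_0>0$. Step 3 applies to these members with $E$ empty, and Step 4 is unchanged. \done

\section{Conclusions}

The twelve-vertex test for the sensitivity of an admissible interval plant is exact for the $L_2$ gain. Its loss has order $n^{|1/2-1/p|}$ for $1<p<\infty$, and order $n$ for $p=1,\infty$. In the first range, this order is optimal among all prescribed testing sets of bounded dimension. At the endpoints, it is optimal among vertex tests.

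Two exponents are left undetermined. For non-vertex tests of the peak-to-peak gain with bounded dimension, we have only placed the best exponent of $n$ between $\beta$ and 1. We have also not shown that the dependence on $d$ in Theorem 2 is sharp. Our examples are lightly damped, and the lower bounds do not apply to algorithms that choose their test points after inspecting the plant.

\end{document}
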